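# A FAST PRECONDITIONER WITHOUT A GAP CONDITION FOR THE RIEMANNIAN NEWTON EQUATION OF KOHN–SHAM TYPE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian Newton equation for a Kohn–Sham type energy with $k$ orbitals on a finite difference grid with $n$ points in dimension at most three. The energy contains an arbitrary external potential, a Hartree term and a local exchange-correlation term. In an explicit neighborhood of any nondegenerate stationary point, a randomized algorithm builds and applies an inverse of the Hessian, with relative error $\varepsilon$, in $\widetilde O(nk+m^3)$ exact arithmetic operations. The hidden factors are powers of logarithms of $n$, $1/\varepsilon$, the size of the data and the norm of the inverse Hessian. The number $m=O(n)$ is a semiclassical count of states, and it does not grow under mesh refinement when the physical data are bounded. No spectral gap, aufbau property or smoothness of the potential is needed. Near the global minimizer of the tridiagonal test problem of Zhao, Bai and Jin, the cost is $\widetilde O(nk+k^3)$, with logarithms of $n$, $1/\varepsilon$ and the coupling constant only.

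**Keywords.** Nonlinear eigenvalue problem, Riemannian Newton equation, preconditioner, Kohn–Sham model, products of eigenvectors

**AMS subject classifications.** 65F08, 65F15, 65Y20, 49M15

## 1. Introduction.

Our subject is the discretized Kohn–Sham problem

$$\min_{X^TX=I_k}\ E(X):=\frac12\mathrm{tr}\big(X^T(L+\mathrm{Diag}(V))X\big)+\frac\alpha4\rho^TL^{-1}\rho+\frac12\sum_x g(\rho_x),\tag{1.1}$$

where $X\in\mathbb R^{n\times k}$, $k<n$, and $\rho=\mathrm{diag}(XX^T)$. The matrix $L$ is the Dirichlet Laplacian on the grid $\Omega=\{1,\dots,N\}^d$, with $d\le3$ and $n=N^d$. It has $2d$ on the diagonal and $-1$ for each pair of neighbors. The potential $V\in\mathbb R^n$ is arbitrary, $\alpha\ge0$, and $g$ is a $C^2$ function. In a suitable basis, a stationary point solves the nonlinear eigenvalue problem

$$HX=X\Lambda,\qquad H=L+\mathrm{Diag}(u),\qquad u=V+\alpha L^{-1}\rho+g'(\rho),\tag{1.2}$$

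with $\Lambda$ diagonal. It has the *aufbau property* if $\Lambda$ holds the $k$ lowest eigenvalues of $H$.

At a general point put $\Lambda=X^THX$, $\Pi=I-XX^T$ and $\kappa=g''(\rho)$. The Riemannian gradient is $G=HX-X\Lambda$, and the Newton equation on the Grassmann manifold is

$$\Pi\Big(HZ-Z\Lambda+\mathrm{Diag}\big(W\,\mathrm{diag}(XZ^T)\big)X\Big)=-G,\qquad X^TZ=0,\tag{1.3}$$

where $W=2\alpha L^{-1}+2\,\mathrm{Diag}(\kappa)$. It has $k(n-k)$ unknowns, and the usual product with its coefficient operator costs on the order of $nk^2$ operations.

In [21], Zhao, Bai and Jin analyze a Riemannian Newton algorithm for $V=0$ and $g=0$, with (1.3) solved by conjugate gradients (CG). They bound the Hessian at an aufbau solution from below by the gap $\lambda_{k+1}-\lambda_k$ of $H$. In their tests the average number of CG steps rises from about 18 at $k=20$ to about 101 at $k=120$, and they leave the construction of a good preconditioner open. The influence of the gap on other algorithms is analyzed in [4].

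Several preconditioners have been designed for the related self-consistent field (SCF) iteration. They model the dielectric response of metals [10], of heterogeneous systems [9, 15] and of magnetic systems [1]. In [12], size-independent convergence is proved for small defects in a crystal at positive temperature. In [3], unoccupied states are used to improve the conditioning of the noninteracting part of the response equations. Response matrices can be evaluated at cubic cost [17, 19], and in [14] this scaling is reached for phonon calculations. The methods of [14, 17] rely on the numerically observed low rank of products of eigenvectors [18]. In [16], the products of the first $k$ Laplace eigenfunctions of a smooth compact manifold are shown to have $\varepsilon$-rank $O(\varepsilon^{-\delta}k^{1+\delta})$ for every $\delta>0$.

We construct a preconditioner whose quality and cost are proved for every potential, with no gap condition. The cost involves a number $m$, defined in (2.5), which counts the cubes on which the potential well or the interaction is strong compared with the kinetic energy. The symbol $\widetilde O$ hides powers of logarithms of $n$, $1/\varepsilon$, the size of the data and the norm of the inverse Hessian.

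- If the Hessian is invertible and $G$ satisfies a Kantorovich type smallness condition, then the Hessian can be inverted with relative error $\varepsilon$ in $\widetilde O(nk+m^3)$ operations (Theorem 4.5). This is nearly linear in the size of $X$ when $m^3\le nk$. The gap may vanish, the aufbau property may fail, and the Hessian may be indefinite. Without the condition on $G$ the bound is $\widetilde O(n^3)$.
- At any potential with a positive gap and an invertible Jacobian, a complete Newton step for the SCF equation costs $\widetilde O(n+m^3)$, including the eigenvalue problem. The gap enters only through its logarithm (Theorem 4.7).
- At the global minimizer of the tridiagonal problem tested in [21], $m$ equals $k$ up to logarithms and the inverse Hessian is polynomially bounded in $n$, for all $k$ and $\alpha>0$ (Theorem 5.2). For that problem this answers the question of [21] in the sense of asymptotic complexity.

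The key fact is that low-lying eigenvectors have polylogarithmic numerical rank on each cell of an adaptive partition. Their products therefore have numerical rank $\widetilde O(m)$, however rough the potential is (Theorem 3.5). We then show that the dielectric matrix differs by a matrix of rank $\widetilde O(m)$ from one that can be inverted by a local Neumann series.

Several tools are borrowed. The partition is of the kind used for eigenvalue counting in [7]. Localization by penalized cell averages comes from numerical homogenization [5], and we prove it by the argument of [6]. Polylogarithmic local ranks for elliptic equations with rough coefficients appear in [2], and cellwise bases for Kohn–Sham orbitals in [13]. Our results concern exact arithmetic. The powers of the logarithms are large, and we make no claim about rounding errors or practical running times.

Section 2 fixes the notation and quotes three known results. The preconditioner is constructed in section 3 and analyzed in section 4. Section 5 estimates $m$ and treats the tridiagonal problem. Section 6 concludes.

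## 2. Preliminaries.

This section introduces the data of the linear problem and the cost model. We write $\|\cdot\|$ for Euclidean and operator norms, and $\circ$ for the entrywise product. The space $\mathbb R^{n\times k}$ carries the Frobenius norm $\|\cdot\|_F$. The letter $C$ denotes absolute constants.

Grid functions are extended by zero outside $\Omega$, and grid distances are taken in the maximum norm. For a set $Q$, let $\|\nabla f\|_Q^2$ be the sum of $(f_x-f_y)^2$ over the edges inside $Q$. We use the standard discrete Poincaré and Sobolev inequalities.

LEMMA 2.1. *Let $Q\subset\mathbb Z^d$, $d\le3$, be a cube of side $\ell$. Let $c\subset Q$ be a box with normalized indicator vector $q_c$. Then, with an absolute constant $C_S$,*

$$\|f\|_{\ell^2(c)}^2\le(q_c^Tf)^2+\frac{\ell^2}4\|\nabla f\|_c^2,\qquad\|f\|_{\ell^6(Q)}^2\le C_S\,\ell^{2-2d/3}\big(\|\nabla f\|_Q^2+\ell^{-2}\|f\|_{\ell^2(Q)}^2\big).$$

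Self-consistency plays no role in the construction. Thus $u,\kappa\in\mathbb R^n$, $\alpha\ge0$ and an orthonormal $X\in\mathbb R^{n\times k}$ are arbitrary, and $H,W,\rho,\Lambda,G$ are formed from them as above. Put

$$\nu=8d+2\|u\|_\infty+2\alpha\|L^{-1}\|+2\|\kappa\|_\infty\ \ge\ 2\|H\|+\|W\|.\tag{2.1}$$

For an orthonormal $Y\in\mathbb R^{n\times k}$ let $\Pi_Y=I-YY^T$ and $\mathcal D_YZ=\mathrm{diag}(Y(\Pi_YZ)^T)$. Then $\|\mathcal D_Y\|\le1$. For a symmetric $\Lambda'\in\mathbb R^{k\times k}$ define the self-adjoint operator

$$\mathcal A(Y,\Lambda')Z=\Pi_Y(H\Pi_YZ-Z\Lambda')+\mathcal D_Y^*W\mathcal D_YZ+\nu YY^TZ.\tag{2.2}$$

We write $\mathcal A=\mathcal A(X,\Lambda)$. It equals the Hessian in (1.3) on the horizontal space $\{X^TZ=0\}$, and $\nu I$ on the orthogonal complement. Hence (1.3) is equivalent to $\mathcal AZ=-G$. We have $\|\mathcal A\|\le\nu$, and a termwise comparison gives

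$$\|\mathcal A(Y,\Lambda')-\mathcal A\|\le C\nu\|X-Y\|+\|\Lambda-\Lambda'\|.\tag{2.3}$$

Let $\lambda\in[-\nu,\nu]$ be an upper bound for the eigenvalues of $\Lambda$, normally the largest one. Define

$$b_x=(\lambda-u_x)_++\sqrt{\alpha\rho_x}+|\kappa_x|\rho_x.\tag{2.4}$$

Let $N'$ be the least power of two with $N'\ge N$. *Dyadic cubes* are those obtained from $\{1,\dots,N'\}^d$ by repeated bisection. With $c_0=(40C_S)^{-3/2}$, we call a dyadic cube $Q$ of side $\ell_Q$ *heavy* if

$$\ell_Q^{3-d}\sum_{x\in Q}b_x^{3/2}>c_0,\qquad\text{and we set}\qquad m=k+\#\{\text{heavy cubes}\}.\tag{2.5}$$

Clearly $m\le Cn$.

We count exact operations on real numbers, including comparisons and square roots. As is customary, a symmetric eigendecomposition of order $p$ is charged $O(p^3)$. Fix $0<\sigma\le N^{-2}$ and $0<\varepsilon\le1/2$, and put

$$\Gamma=\frac{n\nu}{\sigma\varepsilon}.$$

The notation $\widetilde O(t)$ means $O(t\log^C\Gamma)$.

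The construction depends on an integer $J\ge\log\Gamma$. A quantity is *moderate* if its norm is at most $\Gamma^C$. It is *negligible* if its norm is at most $\Gamma^Ce^{-J/C}$. We write $A\approx B$ if $A-B$ is negligible. We take $J=\lceil C_*\log\Gamma\rceil$ and choose the absolute constant $C_*$ last, so that each negligible term below is smaller than the fixed power of $1/\Gamma$ required of it. In particular, $\approx$ is preserved under multiplication by moderate matrices, and under inversion when one of the two inverses is moderate.

We need two fast algorithms. The first is from [11, 20] and the second from [8].

LEMMA 2.2. *Let $B$ be a symmetric positive definite, diagonally dominant matrix of order $p$, with $O(p)$ nonzero entries and nonpositive off-diagonal entries. With probability at least $1-\tau$, one can construct in $O(p\log^C(2p/\tau))$ operations a symmetric linear operator between $\frac12B^{-1}$ and $\frac32B^{-1}$. It can be applied at the same cost.*

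LEMMA 2.3. *A Cauchy matrix $[(\mu_a+s_i)^{-1}]$ with nonzero denominators and at most $p$ rows and columns can be applied to a vector in $O(p\log^2(2p))$ operations.*

Lemma 2.2 is the only source of randomness. We choose $\tau$ so that all its calls succeed with probability at least $1-1/\Gamma$, and we work on that event.

We shall also use the Woodbury identities. If $A$ and $A+FK$ are invertible, then

$$\begin{aligned}(I+KA^{-1}F)^{-1}&=I-K(A+FK)^{-1}F,\\(A+FK)^{-1}&=A^{-1}-A^{-1}F(I+KA^{-1}F)^{-1}KA^{-1}.\end{aligned}\tag{2.6}$$

## 3. The Preconditioner.

We first partition the grid so that a penalty on cell averages makes $H-\lambda I$ positive definite. The inverse of the penalized matrix is localized, and it yields the bases used by the algorithm.

### 3.1. An adaptive partition.

On $\{1,\dots,N'\}^d$ define the $J^{-3}$-Lipschitz function

$$r(x)=\max\Big\{1,\ \min\Big\{N',\ \min_{Q\text{ heavy}}\big(\ell_Q/2+J^{-3}\mathrm{dist}(x,Q)\big)\Big\}\Big\}.$$

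Consider the maximal dyadic cubes $Q$ with $\ell_Q\le\min_Qr$. Their nonempty intersections $c=Q\cap\Omega$ are the *cells*, and we put $\ell_c=\ell_Q$. The cells partition $\Omega$, and $\sum_c\ell_c^d\le8n$.

LEMMA 3.1. *The following statements hold.*

(i) *There are $\widetilde O(m)$ cells, and they can be found in $\widetilde O(n+m^2)$ operations.*

(ii) *The cube of a cell with $\ell_c\ge2$ is not heavy.*

(iii) *Every cell within distance $J^3\ell_c/2$ of $c$ has side between $\ell_c/6$ and $4\ell_c$.*

*Proof.* If $\ell_c<N'$, the parent cube contains a point with $r<2\ell_c$. Hence a heavy cube of side less than $4\ell_c$ lies within distance $CJ^3\ell_c$ of $c$. Each heavy cube thus accounts for $O(J^{3d})$ cells of each of the $O(\log N')$ possible sides. The heavy cubes are found in $O(n)$ operations. The cells are then found from the top down, with $O(m)$ operations per visited cube. This proves (i).

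On a heavy cube $Q$ we have $r\le\max\{1,\ell_Q/2\}$, which gives (ii).

The Lipschitz bound gives $\ell_c\le r\le3\ell_c$ on every cell $c$. Therefore $\ell_c/2\le r\le4\ell_c$ within distance $J^3\ell_c/2$ of $c$, and (iii) follows. □

Put $t_c=\ell_c^{-2}$ if $\ell_c\ge2$. If $\ell_c=1$ and $c=\{x\}$, put $t_c=1+10b_x$. Let $D$ be the diagonal matrix equal to $\ell_c^{-2}$ on $c$, and define

$$T=\sum_ct_cq_cq_c^T,\qquad M=H-\lambda I+T,\qquad\hat b=b+\tfrac1{20}\mathrm{diag}(D).$$

LEMMA 3.2. *We have $L+T\succeq10\,\mathrm{Diag}(\hat b)$ and $M\succeq9\,\mathrm{Diag}(\hat b)$. Both matrices are bounded below by $D/2\succeq(8N^2)^{-1}I$.*

*Proof.* Let $c$ be a cell with cube $Q$ and $\ell=\ell_c\ge2$. Hölder's inequality, Lemma 3.1(ii) and Lemma 2.1 give

$$10\sum_{x\in c}b_xf_x^2\le\tfrac14\big(\|\nabla f\|_Q^2+\ell^{-2}\|f\|_{\ell^2(c)}^2\big).$$

By the Poincaré inequality,

$$\sum_{x\in c}\big(10b_x+\tfrac12\ell^{-2}\big)f_x^2\le\|\nabla f\|_Q^2+t_c(q_c^Tf)^2.$$

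For $\ell_c=1$ this holds by the choice of $t_c$. Summing over the cells gives $L+T\succeq10\,\mathrm{Diag}(b)+D/2$. The claims on $M$ follow from $M\succeq L+T-\mathrm{Diag}(b)$. □

### 3.2. Local bases.

Let $R(s)=(M+sI)^{-1}$ for $0\le s\le2\nu$. Divide the range of $s+(8N^2)^{-1}$ into $O(\log\Gamma)$ intervals of the form $[a,2a]$. On such an interval, interpolation of $t\mapsto(\xi+t)^{-1}$ at $J$ Chebyshev nodes has error at most $2\cdot4^{-J}/a$, uniformly in $\xi\ge0$. Hence there are $O(J^2)$ moderate nodes $\zeta_j\ge0$ and explicit moderate coefficients $a_j(s)$ such that

$$R(s)\approx\sum_ja_j(s)R(\zeta_j),\qquad0\le s\le2\nu.\tag{3.1}$$

We call a matrix $A$ *local* if $A\approx A'$ for a matrix $A'$ with the following property. If $f$ is supported in a cell $c$, then $A'f$ is supported within distance $J\ell_c$ of $c$ and can be computed in $\widetilde O(\ell_c^d)$ operations. In computations, $A$ is always replaced by $A'$.

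Applying $A'$ to a general vector costs $\widetilde O(n)$. By Lemma 3.1(iii), a product of $O(J)$ such matrices moves a vector supported in $c$ by at most $CJ^2\ell_c$. Its application to that vector still costs $\widetilde O(\ell_c^d)$.

LEMMA 3.3. *After $\widetilde O(n)$ operations of preprocessing, the matrices $(L+T)^{-1}$, $R(\zeta_j)$ and $R(s)$, $0\le s\le2\nu$, are local.*

*Proof.* Let $A$ be $L+T$ or $M+\zeta_jI$, and let $f$ be supported in $c$. Put $\theta_x=\gamma\min\{J,\mathrm{dist}(x,c)/\ell_c\}$ with $0<\gamma\le1$. Regarding $e^{\pm\theta}$ as diagonal matrices, we have

$$w^Te^\theta Ae^{-\theta}w=w^TAw+\sum_{x\ne y}(L+T)_{xy}\big(\cosh(\theta_x-\theta_y)-1\big)w_xw_y.$$

Only cells with sides comparable to $\ell_c$ contribute to the sum. Along an edge $\theta$ varies by at most $\gamma/\ell_c$, and within a cell by at most $C\gamma$. The sum is thus at most $C\gamma^2w^TDw$ in modulus. For a small absolute $\gamma$, Lemma 3.2 bounds the whole expression below by $w^TDw/4$.

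Take $w=e^\theta A^{-1}f$. Since $e^\theta f=f$, we get $\|w\|\le16N^2\|f\|$. So $A^{-1}f/\|f\|$ is negligible outside $\omega=\{x:\mathrm{dist}(x,c)\le J\ell_c\}$. A Galerkin solution is optimal in the $A$-norm. It therefore suffices to solve with the principal submatrix $A_\omega$.

Let $D_t$ be the diagonal matrix equal to $t_{c'}$ on each cell $c'$. By Lemma 3.2, $T\preceq D_t\preceq2(L+T)$ and

$$\tfrac9{10}(L+T)\preceq M-\mathrm{Diag}((u-\lambda)_+)\preceq L+T.$$

Thus $A$ is spectrally equivalent, with absolute constants, to $L$ plus a known nonnegative diagonal matrix. The same holds for the principal submatrices on $\omega$. A product with $A_\omega$ costs $O(|\omega|)$. Lemma 2.2 and $O(J)$ preconditioned Richardson steps now give a linear solver with negligible error and cost $\widetilde O(\ell_c^d)$. The claim for $R(s)$ follows from (3.1). □

A *cellwise space* is a direct sum $\mathcal B=\bigoplus_c\mathcal B_c$, where the vectors of $\mathcal B_c$ are supported in $c$ and $\dim\mathcal B_c=\widetilde O(1)$. We store it by orthonormal bases of the $\mathcal B_c$. Its dimension is $\widetilde O(m)$, and passing between grid vectors and coordinates costs $\widetilde O(n)$.

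LEMMA 3.4. *From a cellwise space $\mathcal B$ one can construct, in $\widetilde O(n)$ operations, a cellwise space $\mathcal B^+\supset\mathcal B$ such that $\mathrm{dist}(R(s)f,\mathcal B^+)$ is negligible for all unit vectors $f\in\mathcal B$ and all $0\le s\le2\nu$.*

*Proof.* Apply the local approximation of each $R(\zeta_j)$ to each basis vector of $\mathcal B$. Restrict the results to the individual cells, adjoin these restrictions to $\mathcal B$, and orthonormalize in each cell. By Lemma 3.1(iii), a cell receives vectors from $O(J^d)$ cells. This gives the dimension and the cost. The approximation property follows from (3.1). □

Let $\mathcal B_0$ be the span of the vectors $q_c$. Put $\mathcal B_1=\mathcal B_0^+$ and $\mathcal B_2=\mathcal B_1^+$. The orthogonal projectors onto these two spaces are $P_1$ and $P_2$.

THEOREM 3.5. *If $\|w\|=1$ and $-\nu\le\lambda'\le\lambda$, then, up to a negligible term,*

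$$\|w-P_1w\|\le8N^2\|Hw-\lambda'w\|.$$

*Moreover, there is a space of dimension $\widetilde O(m)$ that contains, up to an $\ell^1$ error $\varepsilon$, every product $w\circ w'$ of unit eigenvectors of $H$ with eigenvalues at most $\lambda$.*

*Proof.* With $s=\lambda-\lambda'$ we have

$$w=R(s)Tw+R(s)(Hw-\lambda'w).$$

The vector $Tw$ is moderate and lies in $\mathcal B_0$. Lemmas 3.2 and 3.4 give the first claim. For eigenvectors, the Cauchy–Schwarz inequality shows that $w\circ w'-P_1w\circ P_1w'$ is negligible in $\ell^1$. Basis vectors from different cells have zero product. Hence the products of vectors in $\mathcal B_1$ span a space of dimension $\widetilde O(m)$. □

Theorem 3.5 does not involve the Hessian. For a given matrix $H$ it may be used with $\alpha=0$, $\kappa=0$ and $\sigma=N^{-2}$.

### 3.3. The algorithm.

We represent a point of the Grassmann manifold by its Ritz vectors, so that $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_k)$. Vectors in $\mathcal B_2$ are stored by their coordinates.

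ALGORITHM 3.6. (An approximate inverse of the Riemannian Hessian)

**Step 0.** *Given $u,\kappa,\alpha,X,\lambda,\sigma,\varepsilon$, construct the cells and the spaces $\mathcal B_1,\mathcal B_2$.*

**Step 1.** *Compute $Y=[y_1,\dots,y_k]=P_1X(X^TP_1X)^{-1/2}$.*

**Step 2.** *Compute the Ritz pairs $(\mu_a,z_a)$ of $H-\lambda I$ on $\mathcal B_2\cap\mathrm{ran}(Y)^\perp$, and the Ritz pairs $(\mu_a',z_a')$ of $M$ on $\mathcal B_2$. Choose $\delta\in[\Gamma^{-4},2\Gamma^{-4}]$ such that the numbers $s_i=\lambda-\lambda_i+\delta$ satisfy $|\mu_a+s_i|\ge\Gamma^{-4}/(4n^2)$ for all $a,i$. Set*

$$S_i=R(s_i)-\sum_a\frac{z_a'z_a'^T}{\mu_a'+s_i}+\sum_a\frac{z_az_a^T}{\mu_a+s_i},\qquad\chi=\sum_{i=1}^k\mathrm{Diag}(y_i)S_i\,\mathrm{Diag}(y_i).\tag{3.2}$$

**Step 3.** *Construct the representation of $(I+W\chi)^{-1}$ described in Lemma 4.4.*

**Step 4.** *For $F=[f_1,\dots,f_k]$ define the $i$th column of $\mathcal M_0F$ by*

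$$S_i(f_i-v\circ y_i)+\nu^{-1}YY^Tf_i,\qquad v=(I+W\chi)^{-1}W\sum_jy_j\circ S_jf_j.\tag{3.3}$$

*Return the operator $\mathcal M=(\mathcal M_0+\mathcal M_0^*)/2$.*

The forbidden values of $\delta$ have total length at most $\Gamma^{-4}/2$. An admissible value is therefore found by sorting. The matrices in (3.2) are never formed explicitly.

## 4. Error and Complexity Analysis.

This section shows that $\mathcal M$ approximates $\mathcal A^{-1}$ and counts the operations. We use the following hypothesis, in which $c_1>0$ is a sufficiently small absolute constant.

Assumption 4.1. *The matrix $X^THX$ is diagonal, $\|\mathcal A^{-1}\|\le1/\sigma$, and $\|G\|_F\le c_1\varepsilon\sigma^2/\nu$.*

For a suitable $\sigma$, this holds in a neighborhood of every nondegenerate stationary point of (1.1), once the Ritz basis is used.

### 4.1. Inversion of the Hessian.

Put $\mathcal A'=\mathcal A(Y,\Lambda-\delta I)$.

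LEMMA 4.2. *Under Assumption 4.1, Step 1 is well defined, and*

$$\eta:=\|X-Y\|\le17c_1\frac{\varepsilon\sigma}\nu,\qquad\|\mathcal A'-\mathcal A\|\le\frac{\varepsilon\sigma}4,\qquad\|\mathcal A'^{-1}\|\le\frac2\sigma.$$

*Proof.* Theorem 3.5 bounds $\|X-P_1X\|_F$ by $8N^2\|G\|_F$ plus a negligible term. Since $N^2\sigma\le1$, this is less than one. So $P_1X$ has full column rank. Its polar factor $Y$ is a nearest orthonormal matrix, and hence $\eta\le2\|X-P_1X\|$. This gives the first bound. The second follows from (2.3) and the choice of $c_1$ and $\delta$. It implies the third. □

Next we identify the matrices $S_i$.

LEMMA 4.3. *The compression of $H-(\lambda_i-\delta)I$ to $\mathrm{ran}(Y)^\perp$ is invertible. Its inverse, extended by zero on $\mathrm{ran}(Y)$, is moderate and differs negligibly from $S_i$.*

*Proof.* Drop the index $i$. Write $S=R-R'+S'$ for the three terms in (3.2), all of which are moderate. Put $A=M+sI$ and $H_s=A-T$. Then $H_s$ is the matrix in the statement.

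The vector $R'f$ is the Galerkin approximation of $Rf$ in $\mathcal B_2$. Lemma 3.4 therefore gives $(R-R')P_1\approx0$. By symmetry, $P_1(R-R')\approx0$. Since the ranges of $T$ and $Y$ lie in $\mathcal B_1$,

$$TS\approx TS',\qquad Y^TS\approx0.\tag{4.1}$$

The Ritz equations read $P_2AR'=P_2$ and $(P_2-YY^T)H_sS'=P_2-YY^T$. They yield

$$K:=P_2A(S'-R')=TS'+YY^T(H_sS'-I).$$

Thus $K$ is moderate and has range in $\mathcal B_1$. The matrix $R'A$ acts as the identity on $\mathcal B_2$, so $S'-R'=R'K\approx RK$. It follows that $AS\approx I+K$. With (4.1) we obtain

$$H_sS\approx I+YY^T(H_sS'-I).$$

Hence $(\Pi_YH_s\Pi_Y)(\Pi_YS\Pi_Y)\approx\Pi_Y$. Also $S\approx\Pi_YS\Pi_Y$, by (4.1) and symmetry. The claim follows. □

The dielectric matrix $I+W\chi$ has order $n$. The next lemma inverts it by dense algebra of order $\widetilde O(m)$.

LEMMA 4.4. *Suppose that the conclusions of Lemma 4.2 hold. Then $(I+W\chi)^{-1}$ is moderate. After $\widetilde O(n+m^3)$ operations, both this inverse and $W$ can be applied with negligible error in $\widetilde O(n+m^2)$ operations.*

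*Proof.* On $\{Y^TZ=0\}$ write $\mathcal A'=\mathcal S^{-1}+\mathcal D_Y^*W\mathcal D_Y$. Here $\mathcal S$ acts on the $i$th column by the exact inverse in Lemma 4.3. Then $\chi\approx\mathcal D_Y\mathcal S\mathcal D_Y^*$, and (2.6) gives

$$(I+W\chi)^{-1}\approx I-W\mathcal D_Y\mathcal A'^{-1}\mathcal D_Y^*.\tag{4.2}$$

This is moderate. The construction has four parts.

*Splitting of $\chi$.* Let $(e_p)$ be the cellwise basis of $\mathcal B_2$, and write $y_i=\sum_p\beta_{pi}e_p$. Put

$$\chi_0=\sum_i\mathrm{Diag}(y_i)R(s_i)\mathrm{Diag}(y_i).$$

By (3.1),

$$\chi_0f\approx\sum_{j,p,q}\Big(\sum_ia_j(s_i)\beta_{pi}\beta_{qi}\Big)\,e_q\circ R(\zeta_j)(e_p\circ f).$$

The coefficients in parentheses cost $\widetilde O(m^3)$ in total. If $f$ is supported in one cell and the $R(\zeta_j)$ are replaced by their local approximations, only $\widetilde O(1)$ terms remain. So $\chi_0$ is local.

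Let $U$ have the columns $e_p\circ e_q$, where $p$ and $q$ belong to the same cell. There are $\widetilde O(m)$ such columns, and $\chi-\chi_0=UC_1U^T$ for a moderate matrix $C_1$. Indeed, if $z_a=\sum_q\gamma_{qa}e_q$, then the last term of $S_i$ in (3.2) contributes

$$\sum_{i,a}\frac{(\beta_{pi}\beta_{p'i})(\gamma_{qa}\gamma_{q'a})}{\mu_a+s_i}$$

to the entry of $C_1$ indexed by $(p,q)$ and $(p',q')$. The middle term gives an expression of the same form. By Lemma 2.3 each entry costs $\widetilde O(m)$. Thus $C_1$ costs $\widetilde O(m^3)$. The signs of the denominators do not matter, which is why the aufbau property is not needed.

*Splitting of $W$.* Write $T=\Phi\Theta\Phi^T$, where $\Phi=[q_c]$ and $\Theta=\mathrm{Diag}(t_c)$. Put $\Psi=(L+T)^{-1}\Phi$. By (2.6),

$$W=W_0+\Psi C_2\Psi^T,\qquad W_0=2\alpha(L+T)^{-1}+2\,\mathrm{Diag}(\kappa),$$

where $C_2=2\alpha(\Theta^{-1}-\Phi^T\Psi)^{-1}$. The last inverse equals $\Theta+\Theta\Phi^TL^{-1}\Phi\Theta$, so it is moderate. By Lemma 3.3, $W_0$ is local, and $\Psi$ and $C_2$ are obtained with negligible error in $\widetilde O(n+m^3)$ operations.

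*The local part.* Lemma 3.2 gives $0\preceq\chi_0\preceq\Delta_1$ and $-\Delta_2\preceq W_0\preceq\Delta_2$, with

$$\Delta_1=\mathrm{Diag}\Big(\frac{\mathrm{diag}(YY^T)}{9\hat b}\Big),\qquad\Delta_2=\mathrm{Diag}\Big(\frac\alpha{5\hat b}+2|\kappa|\Big).$$

We have $\mathrm{diag}(YY^T)\le2\rho+2\eta^2$ entrywise. Moreover, $\sqrt{\alpha\rho}+|\kappa|\rho\le\hat b$, $\hat b\ge(80N^2)^{-1}$ and $\alpha N^2\le C\nu$. Therefore

$$\|\chi_0^{1/2}W_0\chi_0^{1/2}\|\le\|\Delta_1\Delta_2\|\le\frac49+C\eta^2\nu N^2\le\frac12.\tag{4.3}$$

The last step uses $\eta\nu N^2\le17c_1$. For $j\ge1$,

$$(W_0\chi_0)^j=W_0\chi_0^{1/2}\big(\chi_0^{1/2}W_0\chi_0^{1/2}\big)^{j-1}\chi_0^{1/2},$$

so these powers have norm at most $\Gamma^C2^{-j}$. Consequently $A_0=I+W_0\chi_0$ has a moderate inverse, and

$$A_0^{-1}\approx\sum_{j=0}^J(-W_0\chi_0)^j.\tag{4.4}$$

The powers are moderate uniformly in $j$. Replacing $W_0$ and $\chi_0$ by their local approximations thus changes the sum negligibly.

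*The correction of low rank.* We have $I+W\chi=A_0+FK$ with the moderate factors

$$F=[\,W_0U\ \ \Psi\,],\qquad K=\begin{bmatrix}C_1&0\\C_2\Psi^TUC_1&C_2\end{bmatrix}\begin{bmatrix}U^T\\\Psi^T\chi_0\end{bmatrix}.$$

Each column of $F$ is a local matrix applied to a vector supported in one cell $c$, and each cell occurs $\widetilde O(1)$ times. Applying (4.4) to such a column, and then $U^T$ and $\Psi^T\chi_0$, costs $\widetilde O(\ell_c^d)$. The matrix $\Psi^TU$ is computed in the same way.

Hence $I+KA_0^{-1}F$, which has order $\widetilde O(m)$, is formed with negligible error in $\widetilde O(n+m^3)$ operations. Its inverse is moderate by (4.2) and the first identity in (2.6). We invert it as a dense matrix. The second identity in (2.6) then applies $(I+W\chi)^{-1}$ in $\widetilde O(n+m^2)$ operations. □

We can now prove the main result.

THEOREM 4.5. *Under Assumption 4.1, Algorithm 3.6 returns, with probability at least $1-1/\Gamma$, a self-adjoint operator $\mathcal M$ such that*

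$$\|I-\mathcal M\mathcal A\|\le\varepsilon.$$

*Its construction and each of its applications cost $\widetilde O(nk+m^3)$ operations. If the condition on $G$ is omitted, such an operator can still be constructed and applied in $\widetilde O(n^3)$ operations.*

*Proof.* By (2.6), on $\{Y^TZ=0\}$,

$$\mathcal A'^{-1}=\mathcal S-\mathcal S\mathcal D_Y^*\big(I+W\mathcal D_Y\mathcal S\mathcal D_Y^*\big)^{-1}W\mathcal D_Y\mathcal S.$$

On the orthogonal complement, $\mathcal A'^{-1}=\nu^{-1}I$. Lemmas 4.3 and 4.4 show that (3.3) evaluates this inverse with negligible error. Since $\mathcal A'$ is self-adjoint, also $\mathcal M\approx\mathcal A'^{-1}$. Lemma 4.2 gives $\|I-\mathcal A'^{-1}\mathcal A\|\le\varepsilon/2$, which proves the error bound.

The quantities $\rho$ and $\Lambda$ and the coordinates of $P_1X$ cost $\widetilde O(nk)$. The matrices $H$ and $M$ are local, so their compressions to $\mathcal B_2$ cost $\widetilde O(n+m^2)$. The remainder of Steps 0–3 costs $\widetilde O(n+m^3)$.

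Formula (3.3) uses $O(k)$ products with vectors, each of cost $\widetilde O(n+m^2)$, and $k\le m$. It is a fixed sequence of linear operations. Reversing that sequence applies $\mathcal M_0^*$ at the same order of cost.

For the last assertion, take every grid point as a cell. Lemma 3.1 then holds with $n$ in place of $m$. In this case $\mathcal B_1=\mathbb R^n$ and $Y=X$. The condition on $G$ was used only to bound $\|X-Y\|$. □

### 4.2. Newton steps.

Theorem 4.5 supplies the inner solver for the algorithm of [21].

COROLLARY 4.6. *Let $X^THX$ be diagonal and $\mathcal A\succeq\sigma I$.*

(i) *If $\|G\|_F\le c_1\sigma^2/(3\nu)$, then the operator $\mathcal M$ for $\varepsilon=1/3$ is positive definite, and the preconditioned Newton equation has condition number at most $2$.*

(ii) *If $0<\|G\|_F\le(c_1\sigma^2/\nu)^2$, take $\varepsilon=\|G\|_F^{1/2}$ and $Z=-\Pi(2\mathcal M-\mathcal M\mathcal A\mathcal M)G$. Then*

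$$\|\mathcal AZ+G\|_F\le\|G\|_F^2,\qquad\langle G,Z\rangle\le-\|G\|_F\|Z\|_F^2.$$

*Proof.* Assumption 4.1 holds in both cases. The operator $\mathcal M\mathcal A$ is similar to $\mathcal A^{1/2}\mathcal M\mathcal A^{1/2}$. Its eigenvalues therefore lie in $[1-\varepsilon,1+\varepsilon]$, which gives (i).

For (ii), note that $\Pi$ commutes with $\mathcal A$ and that $\Pi G=G$. Hence $\mathcal AZ+G=\Pi(I-\mathcal A\mathcal M)^2G$, and the first inequality follows. It implies $\|G\|_F\le2\nu\|Z\|_F$. Thus

$$\langle G,Z\rangle\le-\sigma\|Z\|_F^2+\|G\|_F^2\|Z\|_F\le-(\sigma-2\nu\|G\|_F)\|Z\|_F^2,$$

and $(2\nu+1)\|G\|_F\le\sigma$. □

The inequalities in (ii) are the acceptance tests (3.10) and (3.11) of [21], with forcing term $\|G\|_F$. They are met with one Hessian product, one projection and two applications of $\mathcal M$.

No closeness to a solution is needed if Newton's method is applied to the potential. Let $\rho(u)$ be the density of the $k$ lowest eigenvectors $X$ of $L+\mathrm{Diag}(u)$. The SCF equation is

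$$u-V-\alpha L^{-1}\rho(u)-g'(\rho(u))=0.$$

When the gap is positive, its Jacobian is $\mathcal J=I-\frac12W\rho'(u)$, with $\kappa=g''(\rho(u))$.

THEOREM 4.7. *Let $u,\kappa,\alpha,k$ and $\lambda$ be given, with $\lambda_k(H)\le\lambda\le\nu$. Suppose that $\lambda_{k+1}(H)-\lambda_k(H)\ge\sigma$ and that $\|\mathcal A^{-1}\|\le1/\sigma$ at the $k$ lowest eigenvectors. The latter condition follows from the former if $\kappa\ge0$.*

*With probability at least $1-1/\Gamma$, one can compute $\rho(u)$ and a representation of $\mathcal J^{-1}$, each with error at most $\varepsilon$, in $\widetilde O(n+m^3)$ operations. Applying the representation costs $\widetilde O(n+m^2)$.*

*Proof.* If $\kappa\ge0$, then $W\succeq0$, and (2.2) bounds $\mathcal A$ below by the gap.

First use $b=(\lambda-u)_+$, which creates no additional heavy cubes. Let $Y$ consist of the $k$ lowest Ritz vectors of $H$ on $\mathcal B_1$. By Theorem 3.5, the right side of

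$$\tfrac\sigma2\|YY^T-XX^T\|_F^2\le\mathrm{tr}(Y^THY)-\mathrm{tr}(X^THX)$$

is negligible. So $\mathrm{diag}(YY^T)\approx\rho(u)$. This vector is obtained from the diagonal blocks of the coordinate matrix of $YY^T$ in $\widetilde O(n+m^3)$ operations.

Subtract a negligible error bound and take the positive part. This gives $0\le\tilde\rho\le\rho(u)$ with $\tilde\rho\approx\rho(u)$. Repeat the construction with $\tilde\rho$ in (2.4), which again creates no additional heavy cubes. Then run Steps 2 and 3 with the new $Y$ and its Ritz values.

After a rotation of $X$ we have $Y\approx X$. Hence $s_i\ge0$, the conclusions of Lemma 4.2 hold, and the estimate (4.3) acquires only a negligible term. Lemma 4.4 therefore applies.

First order perturbation theory and (2.6) give

$$\mathcal J^{-1}=I-W\mathcal D_X\mathcal A^{-1}\mathcal D_X^*.$$

By (2.3), this differs from (4.2) by at most $2\nu\delta/\sigma^2$ plus a negligible term. That is less than $\varepsilon$. The orbitals are never expanded on the grid, so no term $nk$ occurs in the cost. □

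## 5. Bounds on the Cost Parameters.

This section estimates $m$, first for general data and then for the test problem of [21].

THEOREM 5.1. *We have $m\le k+Cn\|b\|_\infty^{d/2}$. If $d=3$, then also*

$$m\le k+C\log N\sum_x\min\{1,b_x\}^{3/2}.$$

*Proof.* A heavy cube has side at least $c_0^{1/3}\|b\|_\infty^{-1/2}$. There are at most $2(N'/\ell)^d$ dyadic cubes of side at least $\ell$. This gives the first bound. If $d=3$, each heavy cube contributes at least $\min\{1,c_0\}$ to the sum in the second bound. Cubes of equal side are disjoint, and there are $O(\log N)$ sides. □

To interpret these bounds, let $d=3$ and let $h$ be the mesh size. In physical variables, $u=h^2u^{\rm ph}$, $\rho=h^3\rho^{\rm ph}$ and $\alpha=4\pi h$. Then $b=h^2b^{\rm ph}$, where

$$b^{\rm ph}=(\lambda^{\rm ph}-u^{\rm ph})_++\sqrt{4\pi\rho^{\rm ph}}+|\kappa^{\rm ph}|\rho^{\rm ph}.$$

If $b^{\rm ph}$ is bounded, then $m-k$ is at most a constant times the volume $nh^3$. For a system with a fixed number of orbitals per unit volume this gives $m=O(k)$, whether it is a metal or an insulator. The sum in the second bound is at most a Riemann sum for $\int(b^{\rm ph})^{3/2}$. That integral tolerates Coulomb singularities and need not grow with the amount of vacuum.

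In the test problem of [21], both $m$ and $\sigma$ can be estimated without hypotheses.

THEOREM 5.2. *Let $d=1$, $V=0$, $g=0$, $\alpha>0$ and $1\le k<n$. At a global minimizer of (1.1), and in a neighborhood of it, we have*

$$m\le C\big(k+\log(n+\alpha)\big)\log n,\qquad\mathcal A\succeq n^{-C}I,$$

*where $\lambda$ is the largest Ritz value. Hence, near the minimizer, the cost in Theorem 4.5 is*

$$O\Big((nk+k^3)\log^C\frac{n+\alpha}\varepsilon\Big).$$

*Proof.* As a function of $P=XX^T$, the energy extends to a convex function on $\{0\preceq P\preceq I,\ \mathrm{tr}P=k\}$. A minimizer on this set minimizes $\mathrm{tr}(HP)$ for its own matrix $H$. Since $H$ is an unreduced tridiagonal matrix, its eigenvalues are simple. So that minimizer is a projector, and the global minimizers of (1.1) have the aufbau property.

The energy is strictly convex in $\rho$. The minimizing density is therefore unique, and hence symmetric under reflection of the grid. Since $Lu=\alpha\rho\ge0$, the potential $u$ is concave and nondecreasing on the left half. Each eigenvector $x_j$ of $H$ is even or odd.

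*The bound on $m$.* Put $\varphi=\lambda_k-u$. This function is convex, and its second difference is $\alpha\rho$. By Hölder's inequality there is an absolute $c_2\in(0,1)$ with the following property. If a dyadic interval $Q$ of length $\ell$ satisfies $\ell^2\sum_Qb_x^{3/2}>c_0/2$, then

$$\max_Q\varphi\ge t\quad\text{or}\quad\sum_Q\alpha\rho_x\ge t/\ell,\qquad t:=c_2\ell^{-2}.\tag{5.1}$$

Fix $\ell$. By convexity, the grid splits into at most five intervals, on each of which $\varphi\ge t$, $|\varphi|<t$ or $\varphi\le-t$. We count the dyadic intervals satisfying (5.1) in each case.

Suppose that $\varphi\ge t$ on $p$ consecutive points. The corresponding principal submatrix of $H-\lambda_kI$ has its $j$th eigenvalue at most $(j\pi/(p+1))^2-t$. It has fewer than $k$ negative eigenvalues, so $p\le Ck\ell$. This accounts for $O(k)$ dyadic intervals.

Where $|\varphi|<t$, convexity bounds the slope of $\varphi$ by $2t/\ell$ at distance at least $\ell$ from the ends. The sum of $\alpha\rho$ over that inner part is at most $4t/\ell$. This accounts for $O(1)$ dyadic intervals.

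Where $\varphi\le-t$, every occupied eigenvector $w$ satisfies $(2+t)|w_y|\le|w_{y-1}|+|w_{y+1}|$. By the maximum principle, $|w_y|\le2e^{-r/(C\ell)}$ at distance $r$ from the ends. This accounts for $O(\log(n+\alpha))$ dyadic intervals.

Summation over $\ell$ proves the bound on $m$. We used the threshold $c_0/2$, so the bound persists near the minimizer.

*An estimate for approximate eigenvectors.* We claim that for each $\mu\in\mathbb R$ there is an index $0\le p<n$ such that every even or odd vector $w$, with $w_0=0$, satisfies

$$\|w\|\le n^C\big(|w_p|+|w_{p+1}|+\|(H-\mu I)w\|\big).\tag{5.2}$$

Put $a_y=2+u_y-\mu$ and $\tau=(n+1)^{-2}$. On the left half $a_y$ is nondecreasing. Let $1,\dots,p$ be its points with $a_y<-2+\tau$, and let $p+1,\dots,q$ be those with $|a_y|\le2-\tau$. Either range may be empty.

The step $(\xi,\xi')\mapsto(\xi',a\xi'-\xi)$ preserves the form

$$\mathcal E_a=\tfrac{2-a}4(\xi+\xi')^2+\tfrac{2+a}4(\xi-\xi')^2.$$

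For $-2<a\le a'<2$ we have $\mathcal E_{a'}\le\frac{2+a'}{2+a}\mathcal E_a$. These factors telescope, so all transfer matrices within $p+1,\dots,q$ have norm at most $4/\tau$. Variation of constants bounds $w_p,\dots,w_{q+1}$ by the right side of (5.2). Parity does the same for the reflected entries.

The remaining points form at most three intervals. On each of them either $a_y>2-\tau$ throughout or $a_y<-2+\tau$ throughout. The eigenvalues of $L$ lie in $[4\tau,4-4\tau]$. The corresponding principal submatrices of $H-\mu I$ therefore have inverses of norm at most $1/(3\tau)$. Their boundary values have already been bounded, which proves (5.2).

*The bound on the Hessian.* Let $w,w'$ be orthonormal eigenvectors with eigenvalues $\mu,\mu'$, and put $\vartheta=|\mu-\mu'|$. Summation by parts gives

$$|w_pw'_{p+1}-w_{p+1}w'_p|=\vartheta\,\Big|\sum_{y\le p}w_yw'_y\Big|\le\vartheta.\tag{5.3}$$

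Hence some unit combination of $w$ and $w'$ has entries of modulus at most $\sqrt\vartheta$ at $p$ and $p+1$. Its residual is at most $\vartheta$. If $w$ and $w'$ have the same parity, (5.2) forces $\vartheta\ge n^{-C}$. Among any three eigenvectors two have the same parity. Thus $\lambda_{j+2}-\lambda_j\ge n^{-C}$ for all $j$.

On the horizontal space write $\mathcal A=\mathcal L+\mathcal K$, where $\mathcal K=\mathcal D_X^*W\mathcal D_X\succeq0$. The eigenvalues of $\mathcal L$ are $\lambda_j-\lambda_i$ for $i\le k<j$. All are at least $n^{-C}$, except possibly $\vartheta=\lambda_{k+1}-\lambda_k$. The unit eigenvector $Z_0$ for $\vartheta$ satisfies $\mathcal D_XZ_0=x_k\circ x_{k+1}$.

We may assume that $\vartheta\le n^{-C'}$ for a large absolute constant $C'$. By (5.2), the entries of $x_k$ at $p,p+1$ form a vector of length at least $n^{-C}$, and so do those of $x_{k+1}$. By (5.3) these two vectors are nearly parallel. Therefore $\|x_k\circ x_{k+1}\|\ge n^{-C}$. Moreover $\alpha\ge n^{-C}$, because the eigenvalues of $L$ are $4\tau$ apart and $\|u\|_\infty\le C\alpha n^2$.

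Let $Z=\xi Z_0+Z_1$ be horizontal, with $Z_1\perp Z_0$. Then $\|Z_1\|_F^2\le n^C\langle Z,\mathcal LZ\rangle$. Since $\frac\alpha2I\preceq W$ and $\|\mathcal D_X\|\le1$,

$$|\xi|\,\|x_k\circ x_{k+1}\|\le\|\mathcal D_XZ\|+\|Z_1\|_F\le\big(2\langle Z,\mathcal KZ\rangle/\alpha\big)^{1/2}+\|Z_1\|_F.$$

Together these bounds give $\mathcal A\succeq n^{-C}I$. By continuity this persists nearby, with a larger $C$. Finally $\nu\le C(1+\alpha)n^2$, and the stated cost follows. □

## 6. Conclusions.

Near a nondegenerate stationary point of (1.1), the Riemannian Newton equation can be solved in $\widetilde O(nk+m^3)$ exact arithmetic operations. The spectral gap does not enter this bound, and the conditioning of the Hessian enters the cost only through logarithms. For the tridiagonal problem of [21], the cost near the global minimizer is $\widetilde O(nk+k^3)$ at every coupling strength.

Some restrictions remain. The neighborhood in Assumption 4.1 shrinks polynomially with $\sigma$, and outside it we prove only the bound $\widetilde O(n^3)$ for (1.3). For general data $m$ can be much larger than $k$. We do not bound the number of outer iterations from a distant starting point, and nonlocal exchange is not covered. It would be useful to reduce the logarithmic factors and to find a version of Algorithm 3.6 that is stable in floating point arithmetic.
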